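# A Computability Dichotomy for Mean-Payoff Optimization with Concurrent Parametric Alarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms that synthesize ε-optimal timeouts for continuous-time Markov chains with alarms assume that at most one alarm runs at a time. We determine when this assumption can be dropped. We consider strongly connected models with a mean-payoff objective, in which parameters scale the alarm durations. The duration laws come from a finite set, and each is Dirac or regular (essentially, it has a finite mean and a computable density that is positive exactly on an interval). We prove that ε-optimal synthesis is solvable if and only if the set contains no law with a positive minimum delay or no law with a finite deadline. In particular, any number of concurrent exponential and Weibull alarms can be optimized. On the other side of the dichotomy, no algorithm guarantees any error ε < 1, even when the only costs are rates 0 and 1. For Dirac laws this holds with two timeouts and a single parameter. For regular laws, such as the uniform law on $[d,2d]$, it holds with three concurrent alarms.

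## 1 Introduction

The long-run cost of a system often depends on how its timeouts are set, and a designer would like to have good values computed automatically. Baier, Dubslaff, Korenčiak, Kučera and Řehák [1] solved this problem for *continuous-time Markov chains with alarms (ACTMCs)*. An alarm is an event with a general delay distribution that depends on a parameter. Their algorithm finds parameter values whose mean-payoff is within ε of the optimum, and it covers Dirac, uniform, exponential and Weibull alarms.

An ACTMC runs at most one alarm at a time. Composing two components that each own a timer therefore leaves the class. It is noted in [1] that the error analysis does not directly extend to larger classes of processes. We ask whether any algorithm can handle concurrent alarms.

**Motivating example.** The disk drive of [1] falls asleep after being idle for a period chosen by the designer. Add a background process that flushes the write cache from time to time. Its timer keeps running while the sleep timer is set and cancelled, so the energy consumption depends on their relative phase. Each timer could use a fixed duration $d$, a duration with jitter such as a uniform value in $[d,2d]$, or a uniform value in $[0,d]$. The question of this paper is:

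> *For which kinds of timers is there an algorithm that nearly minimizes the long-run average cost of every system built from them?*

**Contribution.** We answer this question for strongly connected models whose parameters scale Dirac or regular laws (Section 2.2). A law has a *minimum delay* if its support is bounded away from zero, and a *deadline* if its support is bounded above.

- If no alarm has a minimum delay, or no alarm has a deadline, then ε-optimal synthesis is solvable for any number of concurrent alarms (Theorem 1).
- With two Dirac alarms, one of duration 1 and one of duration $d\in[1,2]$, no algorithm achieves any fixed error ε < 1 (Theorem 2). The mean-payoff of these models lies in $[0,1]$, so error 1 is trivial. It can be computed exactly for each rational $d$.
- The same impossibility holds with three concurrent alarms, given any regular law with a minimum delay and any regular law with a deadline (Theorem 3).

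These cases are exhaustive (Theorem 4). Of the three kinds of timers in the example, only the last admits a general algorithm. Our results concern computability, and we make no claim of efficiency. Unlike [1], we allow an alarm to be set in several states. For regular laws, we leave open whether the three concurrent alarms can be reduced to two.

**Related work.** Timeout synthesis with a guaranteed error was developed in [3, 11] for total cost and in [1] for mean-payoff, always with one running alarm. With concurrent alarms the model is a generalized semi-Markov process. Numerical analysis of concurrent fixed delays appears in [12]. Brázdil et al. [4] showed that long-run frequencies may fail to exist with two fixed-delay events. They also gave approximation algorithms for a non-parametric class with restricted fixed delays. Our negative results have a different cause, since the long-run average exists almost surely in all our models.

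Drift and minorization conditions for clock densities that are positive near zero are due to Glynn and Haas [8]. Theorem 1 follows this approach and uses the standard splitting technique [15]. We make the bounds computable and uniform in the parameters, and we also treat laws without deadlines.

For parametric timed automata in discrete time, reachability with two parametric clocks is decidable for one parameter [5, 9]. Tan and Wang [17] recently proved it undecidable for two parameters. They also reduce from Diophantine equations, using exact equality guards and a remainder encoding. We use a single parameter in Theorem 2, and Theorem 3 involves no exact delays at all.

The probabilistic equality test in Section 4.2 is a variant of the test of Freivalds [7]. Combining many such tests, and repeating until a verdict appears, are ideas of Condon and Lipton [6]; see also [16]. Bell [2] encodes Diophantine equations in cut-point problems for probabilistic automata. The relation between Sturmian words and continued fractions is classical [13], and the first-order theory of these words over Presburger arithmetic is decidable [10]. Our new ingredients are a check of Diophantine equations on the continued fraction of one timeout, and a way to force the same words with random durations.

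## 2 Preliminaries

We write $x^+=\max\{x,0\}$, and $|w|$ for the length of a word $w$.

### 2.1 Continuous-time Markov chains with concurrent alarms

A *concurrent ACTMC* has a finite state set $S$, an initial state $s_{\rm in}$, a rate $\lambda>0$, a stochastic matrix $P$, and a finite ordered set $A$ of alarms. Each alarm $a$ has a set $S_a$ of states in which it is enabled, successor distributions $P_a(s,\cdot)$ for $s\in S_a$, and a duration law on $(0,\infty)$. The sets $S_a$ may overlap. We put $A(s)=\{a:s\in S_a\}$.

The *graph* of the model has an edge $(s,s')$ if $P(s,s')>0$ or $P_a(s,s')>0$ for some $a\in A(s)$. The model is *strongly connected* if this graph is.

**Operational behavior.** A *configuration* consists of a state $s$ and a timer for each alarm in $A(s)$. To *set* an alarm is to load its timer with an independent draw from its law. Initially the state is $s_{\rm in}$ and all alarms in $A(s_{\rm in})$ are set. Timers decrease at unit speed.

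*Delay transitions*, distributed according to $P$, occur at the points of a Poisson process of rate $\lambda$. When the timer of $a$ reaches zero, $a$ *rings* and the state changes according to $P_a$. Simultaneous rings are processed one at a time in the order of $A$.

After a transition from $s$ to $s'$, alarms outside $A(s')$ are discarded. An alarm in $A(s')$ is set if it has just rung or was not in $A(s)$. Otherwise its timer keeps running. The *age* of a running alarm is the time since it was last set.

**Cost structures and mean-payoff.** States have non-negative cost rates and transitions have non-negative instantaneous costs. Let $\mathrm{Cost}(t)$ be the cost accumulated up to time $t$. The mean-payoff is $\mathrm{MP}=\limsup_{t\to\infty}\mathrm{Cost}(t)/t$.

### 2.2 Parametric models

A law is *regular* if it satisfies the following conditions.

- It has a density that vanishes outside an interval $(\alpha,\beta)$, where $\alpha\ge0$ is rational and $\beta$ is rational or $\infty$.
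- The density is positive, continuous and computable on $(\alpha,\beta)$.
- The mean is finite and computable.

Uniform, exponential, Weibull, log-normal and finite-mean Pareto laws with rational constants are regular. The *Dirac law* is the point mass at 1, for which we put $\alpha=\beta=1$. A law has a *minimum delay* if $\alpha>0$ and a *deadline* if $\beta<\infty$.

In a *parametric model*, each alarm $a$ has a base law $F_a$ and rational bounds $0<\ell_a\le u_a$. A *parameter function* $\mathbf d$ chooses $\mathbf d(a)\in[\ell_a,u_a]$. The duration of $a$ is then distributed as $\mathbf d(a)X_a$, where $X_a$ has law $F_a$. We call $\mathbf d$ *ε-optimal* if
$$\mathbb E^{\mathbf d}[\mathrm{MP}]\le\inf_{\mathbf d'}\mathbb E^{\mathbf d'}[\mathrm{MP}]+\varepsilon .$$

### 2.3 Diophantine systems

A *system* $\mathcal E$ has unknowns $x_2,\dots,x_{m-1}$ and finitely many equations
$$c+\sum_{i=2}^{m-1}c_i\,x_i+\sum_{i=2}^{m-2}c_i'\,x_ix_{i+1}=0\tag{1}$$
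with integer coefficients. It is *solvable* if it has a solution in integers $x_i\ge2$.

Solvability is undecidable. Indeed, no algorithm decides whether an integer polynomial has a zero in the non-negative integers [14]. Shift the unknowns by 2 and evaluate each monomial by a chain of products. For each product $uv$, introduce two unknowns $u',v'$ with consecutive indices and a third unknown $z$, with equations $u'=u$, $v'=v$ and $z=u'v'$. The original equation becomes linear.

## 3 Synthesizing ε-optimal parameter functions

Let $\mathcal F$ be a finite set of Dirac or regular laws. We study the following problem.

*ε-optimal parameter synthesis over $\mathcal F$.*

*Input:* A rational $\varepsilon>0$ and a strongly connected parametric model with base laws in $\mathcal F$ and with rational rate, probabilities and costs.

*Output:* A rational ε-optimal parameter function.

The algorithm below replaces the mean-payoff by the finite-horizon average $v_H(\mathbf d)=\mathbb E^{\mathbf d}[\mathrm{Cost}(H)]/H$. The essential step is the first one, which needs a single horizon for all parameter functions.

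**Algorithm 1 (finite-horizon synthesis).** Put $\xi=\varepsilon/5$.

1. Compute $H$ such that $|v_H(\mathbf d)-\mathbb E^{\mathbf d}[\mathrm{MP}]|\le\xi$ for all $\mathbf d$.
2. Compute $\delta>0$ such that $\|\mathbf d-\mathbf d'\|_\infty\le\delta$ implies $|v_H(\mathbf d)-v_H(\mathbf d')|\le\xi$.
3. Approximate $v_H$ within $\xi$ on a rational grid of mesh $\delta$.
4. Return a grid point with the least approximation.

**Theorem 1 (Correctness of Algorithm 1).** *Suppose that all laws in $\mathcal F$ are regular, and that none has a minimum delay or none has a deadline. Then every step of Algorithm 1 is effective, and the algorithm solves ε-optimal parameter synthesis over $\mathcal F$.*

*Proof (Sketch).* Either assumption lets the process follow any short path of its graph with a probability bounded away from zero. Without minimum delays it can do so quickly, and without deadlines it can do so slowly. This gives a computable bound on the speed of convergence that does not depend on $\mathbf d$. The full proof is in Appendix A. ∎

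## 4 Limits of parameter synthesis

Fix a system $\mathcal E$. We construct models in which a low mean-payoff is attainable exactly when $\mathcal E$ is solvable. The alarms generate a binary word, and the finite control checks whether this word encodes a solution.

### 4.1 Encoding solutions by words

We parse a binary word from left to right into nested *blocks*.

- The level-0 blocks are the letters. Such a block is *marked* if it is the letter 1.
- For $i\ge1$, the level-$i$ blocks arise by cutting the sequence of level-$(i-1)$ blocks after each marked one. The *size* of a level-$i$ block is the number of level-$(i-1)$ blocks in it.
- A block of level $i\ge1$ is *marked* if its size differs in parity from the size of the first level-$i$ block.

For example, $01011011$ is a level-3 block, parsed as $\big((01)(01)(1)\big)\big((01)(1)\big)$. Its first level-2 block has $2\cdot3-1$ letters. Counts of this kind will provide multiplication.

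A finite word is *complete* if its first level-$m$ block ends at its last letter. No complete word is a proper prefix of another. For a complete word $w$ we use the following quantities:

- $x_i(w)$ is the size of the first level-$i$ block;
- $y_i(w)$ is the number of level-$(i-1)$ blocks in the first level-$(i+1)$ block;
- $g_{i,j}$ is the size of the $j$-th level-$i$ block, plus 1 if that block is marked.

The first block of each positive level is unmarked, so $x_i(w)\ge2$ for $2\le i\le m$. The *defects* of $w$ are the following integers:

- **(D1)** for each equation (1), the value $c+\sum_i c_ix_i(w)+\sum_i c_i'(y_i(w)+1)$;
- **(D2)** the differences $g_{i,j}-g_{i,j+1}$ for $2\le i\le m-2$ and $1\le j\le x_{i+1}(w)$.

Block $j+1$ in (D2) exists because $w$ has at least two blocks of level $i+1\le m-1$. A complete word is *valid* if all its defects are zero, and *invalid* otherwise.

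For a real $\theta\ge1$, let $W(\theta)$ be the infinite word whose ones are at the positions $\lfloor j\theta\rfloor+1$, $j\ge1$.

**Lemma 1.**

*(a) If some word is valid, then $\mathcal E$ is solvable.*

*(b) For every $\theta\ge1$, the word $W(\theta)$ has a complete prefix $w_\theta$.*

*(c) If $\mathcal E$ is solvable, there are a valid word $w^*$ and an interval $I\subseteq[1,2)$ of positive length such that $w_\theta=w^*$ for all $\theta\in I$.*

*Proof.* (a) By (D2), $g_{i,j}=x_i(w)$ for $j\le x_{i+1}(w)$. Exactly one of these blocks is marked, so $y_i(w)=x_i(w)x_{i+1}(w)-1$. By (D1), the numbers $x_i(w)$ solve $\mathcal E$.

(b) Expand $\theta$ into a continued fraction with minus signs:
$$\theta_1=\theta,\qquad b_i=\lfloor\theta_i\rfloor+1,\qquad\theta_{i+1}=1/(b_i-\theta_i).$$
All $\theta_i$ are at least 1 and all $b_i$ are at least 2. We show by induction that the marked level-$(i-1)$ blocks have the indices $k_j=\lfloor j\theta_i\rfloor+1$, $j\ge1$. For $i=1$ this is the definition of $W(\theta)$.

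Assume the claim for $i$ and put $\varphi=b_i-\theta_i\in(0,1]$. Then $k_j=jb_i-\lceil j\varphi\rceil+1$. The first level-$i$ block has size $k_1=b_i$. For $j\ge2$, the $j$-th one has size
$$k_j-k_{j-1}=b_i-\big(\lceil j\varphi\rceil-\lceil(j-1)\varphi\rceil\big)\in\{b_i,\,b_i-1\}.$$
It is marked exactly when $(j-1)\varphi\le l<j\varphi$ for some integer $l\ge1$, that is, when $j=\lfloor l\theta_{i+1}\rfloor+1$. This proves the claim for $i+1$. In particular, blocks of every level exist.

(c) We have just seen that in $W(\theta)$ unmarked level-$i$ blocks have size $b_i$ and marked ones have size $b_i-1$. Each consists of unmarked blocks followed by one marked block. Hence $b_1,\dots,b_m$ determine $w_\theta$. Moreover $g_{i,j}=b_i=x_i(w_\theta)$ and $y_i(w_\theta)=b_ib_{i+1}-1$. So $w_\theta$ is valid whenever $b_2,\dots,b_{m-1}$ solve $\mathcal E$.

Take such a solution and put $b_1=b_m=2$. Let $\theta_{m+1}$ range over $[1,\infty)$ and define $\theta_i=b_i-1/\theta_{i+1}\in[b_i-1,b_i)$ for $i=m,\dots,1$. Then $\theta_1$ ranges over the required interval. ∎

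### 4.2 A probabilistic verifier

A finite automaton cannot store the defects, but it can make the probability of a rare event depend on them.

**Lemma 2.** *Given $\mathcal E$ and a rational $\gamma\in(0,1)$, one can construct a finite probabilistic automaton with rational probabilities, called the verifier, with the following properties. After each letter it aborts with probability at least $1/2$. It accepts or rejects exactly when it has survived a complete word $w$. The probabilities $\mathrm{acc}(w)$ and $\mathrm{rej}(w)$ of these verdicts are positive, and*
$$\mathrm{rej}(w)=\gamma\,\mathrm{acc}(w)\ \text{ if $w$ is valid},\qquad \mathrm{acc}(w)\le\gamma\,\mathrm{rej}(w)\ \text{ if $w$ is invalid}.\tag{2}$$

*Proof.* A deterministic finite automaton can recognize the ends and marks of all blocks up to level $m$, since it needs only parities of sizes. We equip it with integer registers, initially zero, that its control never reads. On each letter it adds a vector to the registers, determined by its state and the letter. It may then *flush* some registers, which outputs their values and resets them to zero.

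For (D1) we use one register per equation. Whenever a level-$(i-1)$ block ends, we add $c_i$ if that block lies in the first level-$i$ block, and we add $c_i'$ if it lies in the first level-$(i+1)$ block. On the last letter we also add $c+\sum_i c_i'$ and flush.

For (D2) we use two registers per level and keep the $j$-th difference in register $j\bmod2$. We count $g_{i,j}$ upwards during block $j$, count $g_{i,j+1}$ downwards during block $j+1$, and then flush. The control knows at the start of block $j$ whether $j\le x_{i+1}(w)$, because this means that no earlier level-$i$ block was marked.

On a complete word, the flushed values are exactly the defects, and nothing is added to a register after its last flush.

Choose an integer $K\ge2/\gamma^2$. Let $M$ be one more than the largest $\ell_1$-norm of an added vector. The verifier simulates the control without the registers, in one of two modes chosen at the start.

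- With probability $1/(1+\gamma)$, it survives each letter with probability $K^{-M}$ and finally accepts.
- With probability $\gamma/(1+\gamma)$, it keeps a vector $\sigma$ of independent uniform signs, one per register, and redraws a sign after each flush of its register. It survives a letter that adds $v$ with probability $K^{-M+\sigma\cdot v}$ and finally rejects.

All survival probabilities are at most $1/K$. Each defect $\Delta$ has its own independent sign, so
$$\mathrm{acc}(w)=\frac{K^{-M|w|}}{1+\gamma},\qquad \mathrm{rej}(w)=\gamma\,\mathrm{acc}(w)\prod_{\Delta}\frac{K^{\Delta}+K^{-\Delta}}2 .$$
A factor equals 1 if $\Delta=0$ and is at least $K/2\ge\gamma^{-2}$ otherwise. This gives (2). ∎

Verdicts are rare, so we let the most recent verdict determine the cost. A *trial model* stores a flag in $\{0,1\}$. The flag is its cost rate, and there are no other costs. The model has two idle states without alarms, one for each flag value, and it starts idle with flag 1.

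A delay transition from an idle state starts a *trial*. In all other states, delay transitions are self-loops. A trial does not depend on the flag, has finite expected duration, and ends by returning to an idle state. Acceptance sets the flag to 0, rejection sets it to 1, and an abort leaves it unchanged.

**Lemma 3.** *Suppose a trial accepts with probability $\pi_{\rm acc}$ and rejects with probability $\pi_{\rm rej}$. Almost surely, $\mathrm{Cost}(t)/t$ converges to $\pi_{\rm rej}/(\pi_{\rm rej}+\pi_{\rm acc})$, or to 1 if both probabilities are zero.*

*Proof.* The flags of successive trials form a two-state Markov chain in which the frequency of 1 is the stated number. The duration of a trial, including the preceding idle time, is independent of its flag and of all earlier trials. So the durations of the trials with flag 1 are independent and have the same law as those of all trials. Apply the strong law of large numbers to both sequences. ∎

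In both constructions below, the graph allows every trial state to reach an idle state, and it allows both verdicts. The models are therefore strongly connected once we delete the states that are unreachable in the graph.

### 4.3 Two timeouts and one parameter

We use a Dirac alarm *tick* of duration 1 and a Dirac alarm $a$ of duration $d\in[1,2]$, with *tick* first in the order. Both are set when a trial starts, and each is set again whenever it rings. One bit records whether $a$ has rung since the last tick. At every tick this bit is passed to the verifier and cleared. The trial ends when the verifier stops.

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1)$. No algorithm computes a rational ε-optimal parameter function for all strongly connected trial models with two Dirac alarms, one of duration 1 and one of duration $d\in[1,2]$. This holds even for a class of models in which the mean-payoff is, for each rational $d$, almost surely equal to a computable rational number.*

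*Proof.* The $k$-th letter is 1 exactly when $jd\in[k-1,k)$ for some $j\ge1$. So the verifier reads $W(d)$. The expected number of ticks in a trial is at most 2. By Lemmas 1(b) and 3, almost surely
$$\mathrm{MP}=\frac{\mathrm{rej}(w_d)}{\mathrm{rej}(w_d)+\mathrm{acc}(w_d)} .$$
This rational number is computable from a rational $d$. By (2), it is at most $\gamma$ if $w_d$ is valid and at least $1-\gamma$ otherwise.

Choose $\gamma$ with $2\gamma+\varepsilon<1$, and let $d$ be the output of a synthesis algorithm. If $\mathcal E$ is solvable, the optimum is at most $\gamma$ by Lemma 1(c). The mean-payoff at $d$ is then below $1-\gamma$, so $w_d$ is valid. If $\mathcal E$ is unsolvable, $w_d$ is invalid by Lemma 1(a). Checking $w_d$ would therefore decide solvability. ∎

Since each grid point can be evaluated exactly, no sufficient discretization step is computable for these models. Thus the analogue of Assumption 1 of [1] fails with two timeouts.

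The number two cannot be lowered. With one timeout at a time, the mean-payoff is that of a finite semi-Markov process with a single recurrent class. Its data are computable functions of the parameters [1, Appendix B], so a grid search works even if alarms are set in several states.

### 4.4 Three alarms with densities

Let $F$ be a regular law with minimum delay $\alpha>0$, and let $G$ be a regular law with deadline $\beta<\infty$. They may be the same law. An $F$-alarm that rings before a $G$-alarm set at the same moment shows that its minimum delay is below that alarm's deadline. We use two chains of such comparisons to bound the number of ones in a word from both sides.

The alarm $z$ has law $G$ and fixed parameter 1. Seven alarms $o,p_*,p_0,p_1,q_*,q_0,q_1$ have base law $F$ and parameter interval $[\beta/(2\alpha),3\beta/(2\alpha)]$.

A *gate* sets $o$ and $z$, disables $o$ once it rings, and waits for $z$. The gate is *passed* if $o$ has rung by then.

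A *race* starts by setting $z$, $p_*$ and $q_*$. The alarm $z$ is set again whenever it rings, and its rings end rounds $0,1,2,\dots$. Round $k$ proceeds as follows.

1. At its start, a fair coin chooses a letter $w_{k+1}$.
2. When the running $p$-alarm rings, it is replaced by a newly set $p_{w_{k+1}}$. When the running $q$-alarm rings, it is replaced by a newly set $q_{w_{k+1}}$.
3. The round is *passed* if it contains exactly one ring of a $p$-alarm and exactly one ring of a $q$-alarm. Otherwise the trial aborts.
4. If the round is passed and $k\ge1$, the letter $w_k$ is delivered to the verifier.

A trial begins with a gate and aborts unless it is passed. It then tosses a fair coin. On heads it runs a second gate, rejects if this is passed, and aborts otherwise. On tails it runs a race until a round fails or the verifier stops. At most three alarms are enabled in any state.

**Theorem 3.** *Fix a regular law $F$ with a minimum delay, a regular law $G$ with a deadline, and a rational $\varepsilon\in(0,1)$. No algorithm computes a rational ε-optimal parameter function for all strongly connected trial models over $\{F,G\}$ that have eight alarms, at most three of them enabled in any state.*

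*Proof (Sketch).* If $\mathcal E$ is solvable, suitable parameters make $w^*$ the only complete word that the race can deliver. If it is unsolvable, the verifier favors rejection whatever words are delivered. The gates let us compute, from any good parameter function, a bound on the length of a valid word. The full proof is in Appendix B. ∎

The proof uses the parameters only to move the minimum delays within $[\beta/2,3\beta/2]$. It therefore also applies to shifted uniform laws on $[d,d+2]$, the kind used in the maintenance model of [1].

### 4.5 The dichotomy

**Theorem 4.** *Let $\mathcal F$ be a finite set of Dirac or regular laws. Then ε-optimal parameter synthesis over $\mathcal F$ is solvable if and only if no law in $\mathcal F$ has a minimum delay or no law in $\mathcal F$ has a deadline. Otherwise it is unsolvable for every fixed rational $\varepsilon\in(0,1)$, even with at most three concurrent alarms and with rates 0 and 1 as the only costs.*

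*Proof.* The Dirac law has both a minimum delay and a deadline. If it belongs to $\mathcal F$, apply Theorem 2. Otherwise all laws are regular, and either Theorem 1 or Theorem 3 applies. ∎

Solvability is not preserved under unions. Uniform alarms on $[0,d]$ can be optimized, and so can finite-mean Pareto alarms, but no algorithm handles all models that use both.

## A Proof of Theorem 1

Fix a model satisfying the assumptions of Theorem 1. We may assume $A\ne\emptyset$. Let $\alpha_a,\beta_a$ be the endpoints of $F_a$, and let $c_{\max}$ bound all costs. Every constant called computable below is obtained from the model and is valid for all parameter functions.

### A.1 Finite horizons

Let $J(t)$ be the number of transitions in $[0,t]$. Let $Y(t)$ be the largest duration drawn at these transitions, or 0 if there is none.

**Lemma 4.** *There is a computable $c$ such that, from every configuration,*
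$$\mathbb E J(t)\le c(1+t),\qquad \Pr\big[J(t)\ge j\lceil2c(1+t)\rceil\big]\le2^{-j}\quad(j\in\mathbb N).$$
*For every rational $\xi>0$ there is a computable $t_\xi$ such that $\mathbb EY(t)\le\xi t$ for all $t\ge t_\xi$, from every configuration.*

*Proof.* Compute $h_0>0$ such that every draw is at most $h_0$ with probability at most $1/(2|A|)$. Call such a draw *short*, and put $J_k=\min\{J(h_0),k\}$. Each of the first $J_k$ transitions is a delay transition, the expiry of an initial timer, or the expiry of a short draw made at one of these transitions. Given the past, a transition produces at most $1/2$ short draws in expectation. Hence
$$\mathbb EJ_k\le\lambda h_0+|A|+\tfrac12\mathbb EJ_k .$$
Letting $k\to\infty$ gives $\mathbb EJ(h_0)\le2(\lambda h_0+|A|)$. Summing over intervals of length $h_0$ gives $c$. The tail bound follows from Markov's inequality, applied anew after every $\lceil2c(1+t)\rceil$ transitions.

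For any $b>0$, $Y(t)$ is at most $b$ plus the sum of the excesses over $b$ of all draws. Therefore
$$\mathbb EY(t)\le b+c(1+t)\sum_a\mathbb E(u_aX_a-b)^+ .$$
The sum is computable from the densities and means, and it tends to zero as $b\to\infty$. Choose first $b$ and then $t_\xi$. ∎

**Lemma 5.** *For rational $H>0$, the function $v_H$ has a computable modulus of continuity and can be approximated to any precision at rational arguments.*

*Proof.* Stop accumulating cost after the $k$-th transition. This changes $\mathrm{Cost}(H)$ by at most $c_{\max}(H+J(H))\mathbf 1[J(H)\ge k]$. By Lemma 4, a computable $k$ makes the expected change as small as required.

The truncated cost is at most $c_{\max}(H+k)$. It is determined by the successor choices, the first $k$ gaps of the Poisson process, and the first $k+1$ durations of each alarm. Averaging over the successor choices gives a bounded piecewise linear function $\Phi$ of finitely many independent real variables. Its coefficients and polyhedral pieces are rational, computable, and independent of $\mathbf d$.

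Replacing one of the densities by another changes $\mathbb E\Phi$ by at most $\sup\Phi$ times their $L^1$-distance. Each density can be effectively approximated in $L^1$ by a rational step density: find a compact subinterval of $(\alpha,\beta)$ carrying almost all of the mass, and approximate uniformly there. For step densities and rational $\mathbf d$, the expectation $\mathbb E\Phi$ is a computable sum of integrals of linear functions over rational polytopes.

Finally, scaling preserves $L^1$-distances. For a step density $f$, the map $d\mapsto f(\cdot/d)/d$ has an explicit modulus of continuity from $[\ell_a,u_a]$ to $L^1$. This gives the modulus for $v_H$. ∎

### A.2 Drift and minorization

Let $V(x)$ be the largest timer in a configuration $x$, or 0 if there is none.

**Lemma 6.** *There are computable rationals $T>0$ and $\pi\in(0,1)$, and a distribution $\nu$ on configurations with bounded timers, with the following property. For every $\mathbf d$, the transition kernel $Q$ over time $T$ and the set $C=\{x:V(x)\le T/2\}$ satisfy*
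$$QV\le V-\tfrac T4+\tfrac T2\mathbf 1_C,\qquad Q(x,\cdot)\ge\pi\nu\quad\text{for }x\in C.$$

*Proof.* Let $n=|S|$. We choose a rational $h>0$ according to which assumption holds.

- *Case 1: no minimum delays.* Take $(n+3)h<\min_a\ell_a\beta_a$.
- *Case 2: no deadlines.* Take $h>2\max_au_a\alpha_a$.

By Lemma 4, compute $T>2nh$ with $\mathbb EY(T)\le T/4$. After time $T$, the largest timer is at most $(V(x)-T)^++Y(T)$. The first term is zero on $C$ and at most $V(x)-T/2$ outside $C$. This gives the first inequality.

Put $T_1=T-nh>T/2$. Let $B=h$ in Case 1 and $B=T_1$ in Case 2. For every alarm and every $\mathbf d$, the interval $[h/2,\,B+(n+2)h]$ lies in the interior of the support of the duration law. By compactness, we can compute $\kappa>0$ such that all duration densities are at least $\kappa$ on this interval. Put $\omega=\kappa h/2<1$. We now start from $x\in C$.

*Step 1: bounding the ages.* All timers of $x$ have expired or been discarded before $T_1$. We claim that, with probability at least a computable $\pi_1>0$, all alarms running at $T_1$ have age at most $B$. In Case 2 this always holds.

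In Case 1, put $n_0=\lceil|A|^2(1+2T_1/h)\rceil$. With probability at least $e^{-\lambda T_1}\omega^{n_0}$, no delay transition occurs by $T_1$ and those of the first $n_0$ draws that take place lie in $[h/2,h]$. As long as all draws are at least $h/2$, each alarm rings at most $1+2T_1/h$ times by $T_1$, and each ring causes at most $|A|$ draws. So on this event there are at most $n_0$ draws by $T_1$. All of them are at most $h$, which proves the claim.

Now condition on the transitions and their times up to some $t\ge T_1$. This history determines the ages. It depends on the duration of a running alarm only through the fact that the duration exceeds the age. The remaining times are therefore conditionally independent. For an alarm of age $e$ and duration density $f$, the remaining time has conditional density at least $f(e+r)$ at $r>0$. In particular,
$$\text{if }e\le B+nh,\text{ this density is at least }\kappa\text{ on }[h/2,2h].\tag{3}$$

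*Step 2: following a path.* Suppose that all ages at $T_1$ are at most $B$. Choose a path of length less than $n$ from the current state to $s_{\rm in}$. Divide $(T_1,T]$ into $n$ slots of length $h$. We require one transition of the path in each of the first slots and no transition in the remaining slots.

By (3), an alarm running at the start of a slot has remaining time in $[h/2,h]$ with probability at least $\omega$. The same bound holds for remaining time in $(h,2h]$, and for a fresh draw in $(h,2h]$. We can thus make a chosen alarm ring and keep all other alarms silent. Each slot has the required content with conditional probability at least
$$\pi_2=\omega^{2|A|}\min\{1,\lambda h\}\,e^{-\lambda h}P_{\min},$$
where $P_{\min}$ is the least positive transition probability.

*Step 3: a common component.* If all slots succeed, the state at $T$ is $s_{\rm in}$ and all ages are at most $B+nh$. Let $\nu$ have state $s_{\rm in}$ and independent timers uniform on $[h,2h]$. By (3), the conditional law of the configuration at $T$ is at least $\omega^{|A|}\nu$. Any positive rational $\pi<\pi_1\pi_2^n\omega^{|A|}$ therefore works. ∎

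### A.3 Computation of the horizon

**Lemma 7.** *For every $\mathbf d$, the ratio $\mathrm{Cost}(t)/t$ converges almost surely to a constant. Step 1 of Algorithm 1 is effective.*

*Proof.* Let $Z_k$ be the configuration at time $kT$, and let $r(x)$ be the expected cost during time $T$ from $x$. Lemma 4 gives a computable bound $r\le r_{\max}$.

We split the chain $(Z_k)$. Whenever $Z_k\in C$, toss a coin with success probability $\pi$. On success, draw $Z_{k+1}$ from $\nu$ and call $k+1$ a *regeneration time*. On failure, draw it from $(Q(Z_k,\cdot)-\pi\nu)/(1-\pi)$. This preserves the law of the chain.

Let $U$ be the first regeneration time. The expected number of visits to $C$ before $U$ is at most $1/\pi$. Summing the drift inequality of Lemma 6 up to $\min\{U,k\}$ and letting $k\to\infty$ gives
$$\mathbb E_xU\le4V(x)/T+2/\pi .\tag{4}$$
The cycles between regenerations are independent and identically distributed, with finite mean length. Hence the averages of $r(Z_k)$ converge almost surely to
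$$g=\mathbb E_\nu\Big[\sum_{k<U}r(Z_k)\Big]\Big/\,\mathbb E_\nu U\ \in[0,r_{\max}].$$
The cost in $(kT,(k+1)T]$ minus $r(Z_k)$ is a martingale difference, with bounded variance by Lemma 4. So the averages of these differences tend to zero almost surely. Since $\mathrm{Cost}$ is monotone, $\mathrm{Cost}(t)/t\to g/T$.

Define the bias $\psi(x)=\mathbb E_x\sum_{k<U}(r(Z_k)-g)$. Its integral under $\nu$ is zero, so conditioning on the first step gives $\psi=r-g+Q\psi$. Therefore
$$\mathbb E\,\mathrm{Cost}(kT)-kg=\mathbb E\psi(Z_0)-\mathbb E\psi(Z_k).$$
We have $|\psi(x)|\le r_{\max}\mathbb E_xU$ and $V(Z_k)\le V(Z_0)+Y(kT)$. With $H=kT$, inequality (4) yields
$$\Big|v_H(\mathbf d)-\frac gT\Big|\le\frac{r_{\max}}H\Big(\frac4\pi+\frac8T\sum_au_a\mathbb EX_a+\frac4T\,\mathbb EY(H)\Big).$$
By Lemma 4, a computable $k$ makes this at most $\xi$ for all $\mathbf d$. ∎

Lemmas 5 and 7 show that all steps of Algorithm 1 are effective. Let $\mathbf d^*$ be its output and $\tilde v$ the computed approximations. For any $\mathbf d$, take a grid point $\mathbf d'$ within distance $\delta$. Then
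$$\mathbb E^{\mathbf d^*}[\mathrm{MP}]\le\tilde v(\mathbf d^*)+2\xi\le\tilde v(\mathbf d')+2\xi\le\mathbb E^{\mathbf d}[\mathrm{MP}]+5\xi .$$
So $\mathbf d^*$ is ε-optimal. ∎

## B Proof of Theorem 3

Choose a rational $\gamma>0$ with $3\gamma+\varepsilon<1$ and build the model of Section 4.4. Each gate and each round lasts at most $\beta$, and the verifier aborts after each letter with probability at least $1/2$. So trials have finite expected duration.

For each of the seven $F$-alarms $a$, define its *margin* $e_a=\beta-\alpha\,\mathbf d(a)$. Its duration is at least $\beta-e_a$, and the duration of $z$ is at most $\beta$. Choosing rational parameters is the same as choosing rational margins in $[-\beta/2,\beta/2]$.

### B.1 The mean-payoff

Let $\tau$ be the probability of passing a gate. If $e_o\le0$, then $\tau=0$. If $e_o>0$, then writing $D_o,D_z$ for the two durations,
$$0<\Pr[D_o<\beta-e_o/2]\cdot\Pr[D_z>\beta-e_o/2]\ \le\ \tau\ \le\ \Pr[D_z>\beta-e_o].\tag{5}$$
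The lower bound is computable from a rational $e_o$. The upper bound tends to zero with $e_o$.

Let $\mu(w)$ be the probability that a race, if the verifier never stopped it, would deliver a sequence beginning with $w$. Summing over complete words, put
$$\mathrm{Acc}=\sum_w\mu(w)\,\mathrm{acc}(w),\qquad\mathrm{Rej}=\sum_w\mu(w)\,\mathrm{rej}(w).$$
These numbers do not depend on $e_o$. The verifier's coins are independent of the race. Hence a trial accepts with probability $\tau\,\mathrm{Acc}/2$ and rejects with probability $\tau(\tau+\mathrm{Rej})/2$. By Lemma 3, almost surely $\mathrm{MP}=1$ if $\tau=0$, and otherwise
$$\mathrm{MP}=\frac{\tau+\mathrm{Rej}}{\tau+\mathrm{Rej}+\mathrm{Acc}} .\tag{6}$$

### B.2 Forcing a valid word

**Lemma 8.** *If $\mathcal E$ is solvable, some rational parameter function has mean-payoff at most $2\gamma$.*

*Proof.* Take $w^*$ and $I$ from Lemma 1(c), and let $n=|w^*|$. Choose a rational $\theta\in I$ such that $k/\theta$ is not an integer for $1\le k\le n$. This excludes only finitely many values.

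Let $N_k$ be the number of ones among the first $k$ letters of $w^*$. It counts the $j\ge1$ with $j\theta<k$, so $N_k=\lfloor k/\theta\rfloor$. We can therefore choose a rational $\rho\in(0,1)$ with
$$0<\rho+k/\theta-N_k<1\qquad(0\le k\le n).$$
For $x\in\{0,1\}$, choose the margins
$$e_{p_*}=\tfrac\beta4\rho,\qquad e_{q_*}=\tfrac\beta4(1-\rho),\qquad e_{p_x}=\tfrac\beta4\big(\tfrac1\theta-x\big)=-e_{q_x}.$$
They all have absolute value at most $\beta/4$.

Number the successive $z$-, $p$- and $q$-alarms of a race from 0. Let $t_k^z,t_k^p,t_k^q$ be the times at which those with number $k$ are due. For the letters chosen by the coins, put $\chi_k=\rho+k/\theta-(w_1+\dots+w_k)$. Adding the bounds on the durations gives
$$t_k^z-t_k^p\le\tfrac\beta4\chi_k,\qquad t_k^z-t_k^q\le\tfrac\beta4(1-\chi_k).\tag{7}$$
Up to ties, which have probability zero, rounds $0,\dots,k$ are all passed exactly when
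$$t_j^p<t_j^z<t_{j+1}^p\quad\text{and}\quad t_j^q<t_j^z<t_{j+1}^q\qquad(0\le j\le k).\tag{8}$$

By (7), condition (8) forces $0<\chi_j<1$. Since $w_1+\dots+w_j$ is an integer, it must equal $N_j$ for $j\le\min\{k,n\}$. So the delivered letters agree with $w^*$ up to position $n$. No complete word is a proper prefix of another, so $\mu(w)=0$ for every complete $w\ne w^*$.

Conversely, suppose that the coins produce $w^*$ and one further letter. If every $z$-duration were $\beta$ and every other duration were its minimum, (7) would hold with equality. For $j\le n$, both $t_j^p$ and $t_j^q$ would then lie in $(t_j^z-\beta/4,\,t_j^z)$. All these durations are at least $3\beta/4$, so (8) would hold for $k=n$. The inequalities in (8) are strict. They remain true when the finitely many durations involved are close enough to these endpoints, which has positive probability. Thus $\mu(w^*)>0$.

It follows from (2) that $\mathrm{Acc}>0$ and $\mathrm{Rej}=\gamma\,\mathrm{Acc}$. By (5), some rational $e_o>0$ gives $0<\tau\le\gamma\,\mathrm{Acc}$. Now (6) is at most $2\gamma$. ∎

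### B.3 Deciding solvability from a parameter function

Suppose an algorithm returns a rational ε-optimal parameter function $\mathbf d$. We decide solvability of $\mathcal E$ as follows. If $e_o\le0$, answer no. Otherwise use (5) to compute $L$ with $2^{-L}\le\gamma\tau$. Answer yes exactly when some word of length at most $L$ is valid.

A positive answer is correct by Lemma 1(a). Now assume that $\mathcal E$ is solvable. By Lemma 8, the mean-payoff under $\mathbf d$ is at most
$$2\gamma+\varepsilon<1-\gamma<1/(1+\gamma).$$
Hence $\tau>0$, so $e_o>0$, and (6) gives $\mathrm{Acc}>\gamma(\tau+\mathrm{Rej})$.

By (2), invalid words contribute at most $\gamma\,\mathrm{Rej}$ to $\mathrm{Acc}$. So valid words contribute more than $\gamma\tau$. On the other hand, $\mathrm{acc}(w)\le2^{-|w|}$, and the numbers $\mu(w)$ sum to at most 1 over complete words. Words longer than $L$ therefore contribute at most $2^{-L}\le\gamma\tau$. Thus some valid word has length at most $L$, and the answer is yes.

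This contradicts the undecidability of solvability. ∎
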